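# Divide or Randomize: When the Two-System Split Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-system samplers preserve their target exactly by freezing half of an ensemble and using its covariance to precondition the other half. At each step, half of the particles do not move and the other half contribute nothing to the preconditioner. We ask whether this loss is necessary. Our framework covers updates that share one estimated matrix and are exact for arbitrary reversible particle kernels. For Langevin steps of size $h$ on a $d$-dimensional Gaussian target, we determine the limiting trade-off between the fraction of moves frozen (up to one half) and the accuracy of the matrix. With $N$ particles per subsystem, the two-system split is optimal if and only if $\lim hd^2/N\ge 4\Phi^{-1}(3/4)^2\approx1.82$. Below this threshold, the optimum is attained by an undivided sampler that randomizes the covariance of the whole ensemble. This sampler is exact for every target density and needs one parallel round of target evaluations per step. The optimality proof connects exact sampling to membership inference: a particle whose position can be recognized from the shared matrix cannot be allowed to move.

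## 1 Introduction

Preconditioning is central to efficient Markov chain Monte Carlo (MCMC), and an ensemble of chains offers a natural preconditioner in its empirical covariance. However, a particle that helps to choose its own kernel need not keep its distribution. Moving all particles at once with their common covariance therefore introduces bias.

The *two-system* construction of Chok, Lee, Paulin, and Vasil (2025) removes this bias by dividing $2N$ particles into two groups. One group is frozen and supplies the covariance, and the other moves in parallel. The update preserves $\rho^{\otimes 2N}$ for every target $\rho$ and every choice of reversible kernels.

This raises a question of optimality. *Could an update with the same guarantee move half of the particles and still estimate the covariance better than the other half alone?* The frozen set need not be chosen in advance, and the shared matrix need not be a function of that set, so there are many possible competitors.

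We show that the answer depends on $hd^2/N$. The contributions are as follows:

- We prove a **tracing identity** for every exact update with a shared preconditioner. The probability of freezing a particle is at least the advantage of any test that tells its old position from its new one (Lemma 1).
- We derive the **optimal trade-off, including constants**, between freezing and accuracy on Gaussian targets. It holds for exact Langevin steps and for the Metropolis-adjusted Langevin algorithm (MALA), including its optimal scaling (Theorems 2 and 5).
- We construct an **exact undivided sampler**, with a bound on the number of frozen particles that holds for every target density and every reversible kernel (Theorem 4).
- We locate a **sharp transition**. Dividing is optimal on one side and randomizing on the other, and no combination improves on the better of the two (Corollary 6).

**Paper overview.** Section 2 discusses earlier work, and Section 3 defines the class of updates. Section 4 proves the tracing identity and states the limits it imposes. Section 5 presents the samplers that attain them. The longer proofs are in Appendix A.

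*Notation:* The ensemble $\mathbf X=(X_1,\dots,X_M)$ has $M\ge d+2$ particles, so $M=2N$ for a two-system sampler. Its mean is $\bar X$, and $C(\mathbf X)=(M-1)^{-1}\sum_j(X_j-\bar X)(X_j-\bar X)^\top$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. Finally, $G(u)=2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function.

## 2 Related Work

Our question connects ensemble MCMC, randomized tuning, and statistical privacy.

**Ensemble Samplers.** Foreman-Mackey et al. (2013) parallelized the sampler of Goodman and Weare (2010) by splitting the ensemble in two. Leimkuhler et al. (2018), Chen (2025), and Chok et al. (2025) use frozen groups to precondition gradient-based kernels, and Baptista and Zahm (2026) use a related block scheme. Sprungk et al. (2023) study ensemble-wise, block-wise, and particle-wise Metropolization, and show that simultaneous particle-wise acceptance can be biased. In continuous time, a drift correction removes the need to freeze particles (Garbuno-Inigo et al., 2020). These works analyze particular schemes. We know of no earlier bound on how much freezing a given accuracy requires.

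**Randomized Tuning.** Drawing a tuning parameter conditionally on the state, and correcting by a ratio of its conditional densities, is the principle of Gibbs self-tuning (Bou-Rabee et al., 2024). Our undivided sampler applies it to a whole ensemble, with two acceptance stages as in Christen and Fox (2005). Its invariance follows from these ideas. The new results are its distribution-free freezing bound and its optimality.

**Tracing and Privacy.** Accurate high-dimensional estimates reveal which observations produced them (Dwork et al., 2015). Kamath et al. (2022) and Portella and Harvey (2024) use this effect to prove lower bounds for private covariance estimation, up to constant or logarithmic factors. Sheffet (2019) studies Wishart-type randomization as a privacy mechanism. We borrow the correlation score of this literature, and the idea of conditioning on unordered pairs from Steinke and Zakynthinou (2020). Here the two members of a pair are consecutive states of a chain, and a sharp constant requires a different test.

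## 3 Background

### 3.1 Langevin Kernels

For a positive-definite matrix $\theta$, the diffusion
$$dX_t=\theta\nabla\log\rho(X_t)\,dt+\sqrt{2\theta}\,dW_t$$
is reversible with respect to $\rho$. We call its time-$h$ transition kernel the *exact Langevin step*. MALA instead proposes from $\mathcal N(x+h\theta\nabla\log\rho(x),2h\theta)$ and applies a Metropolis–Hastings correction. For a standard Gaussian target and $\theta=I$, its optimal step size is asymptotically $h\approx1.36\,d^{-1/3}$ (Roberts and Rosenthal, 1998).

### 3.2 Updates with a Shared Preconditioner

A *rule* is a pair of Markov kernels $(q,r)$. Given particle kernels $P_{j,\theta}$, it updates the ensemble in three stages:

1. Draw a positive-definite matrix $\Theta\sim q(\cdot\mid\mathbf X)$.
2. Draw tentative positions $X_j'\sim P_{j,\Theta}(X_j,\cdot)$ independently. Any Metropolis test belonging to the particle kernel is part of this stage.
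3. Draw a frozen set $S\sim r(\cdot\mid\Theta,\mathbf X,\mathbf X')$. Return $Y_j=X_j$ for $j\in S$, and $Y_j=X_j'$ otherwise.

The rule is **exact** for $\rho$ if it preserves $\rho^{\otimes M}$ for every measurable family of $\rho$-reversible kernels $P_{j,\theta}$. This is the form of the guarantee in Appendix A.4 of Chok et al. (2025). It allows the user to change the step size, the regularization of $\Theta$, or the particle algorithm without a new proof.

The rule is **equivariant** if applying an invertible matrix $L$ to an ensemble in general position changes the law of $\Theta$ into that of $L\Theta L^\top$.

The *divided rule* fixes $S$ and takes $\Theta$ to be the empirical covariance of $(X_j)_{j\in S}$. It is exact and equivariant. With $|S|=M/2$, it is one half-step of a two-system sampler.

From now on $\mathbf X\sim\rho^{\otimes M}$. We measure the cost of a rule by its **frozen fraction**, the proportion of the particle kernels' moves that it cancels:
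$$\mathrm{fr}=\frac{\mathbb E\,\#\{j\in S:X_j'\ne X_j\}}{\mathbb E\,\#\{j:X_j'\ne X_j\}}.$$

## 4 A Tracing Approach for Exact Samplers

### 4.1 The Tracing Identity

Suppose an observer sees $\Theta$ and the unordered pairs $\{X_i,X_i'\}$, and must guess which member of pair $j$ was used to compute $\Theta$. Exactness turns any success at this task into freezing.

**Lemma 1 (Tracing identity).** *Consider an exact rule. Let $\phi(\Theta,\mathbf X,\mathbf X')$ be integrable. Suppose that it changes sign when $X_j$ and $X_j'$ are exchanged, and is unchanged when any other pair is exchanged. Then*
$$\mathbb E\phi=\mathbb E\big[\phi\,\mathbf 1\{j\in S\}\big].$$

**Proof.** For bounded $f$, let $F_f(\theta,\mathbf x,\mathbf x')$ be the expected value of $f(\mathbf Y)-f(\mathbf x)$ in stage 3. For $\mathcal I\subset\{1,\dots,M\}$, let $\mathbf X^{\mathcal I}$ have entries $X_i'$ on $\mathcal I$ and $X_i$ elsewhere. Let $\mathcal G_{\mathcal I}$ be generated by $\Theta$, the unordered pairs with $i\in\mathcal I$, and the $X_i$ with $i\notin\mathcal I$. We claim that
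$$\mathbb E\big[F_f(\Theta,\mathbf X,\mathbf X^{\mathcal I})\mid\mathcal G_{\mathcal I}\big]=0\qquad\text{for all bounded }f.\tag{1}$$
This is trivial for $\mathcal I=\emptyset$, and we proceed by induction on $|\mathcal I|$.

For $i\in\mathcal I$, take $s_i(\theta,x,x')\in[0,1]$ symmetric in $(x,x')$. The kernel that keeps a $P_{i,\theta}$-move with probability $s_i$, and otherwise stays put, is $\rho$-reversible. Use these kernels on $\mathcal I$ and the identity kernel elsewhere. Writing $s_i=s_i(\Theta,X_i,X_i')$, exactness gives
$$\sum_{\mathcal I'\subset\mathcal I}\mathbb E\Big[F_f(\Theta,\mathbf X,\mathbf X^{\mathcal I'})\prod_{i\in\mathcal I'}s_i\prod_{i\in\mathcal I\setminus\mathcal I'}(1-s_i)\Big]=0.$$
For $\mathcal I'\ne\mathcal I$, integrating out the $X_i'$ with $i\notin\mathcal I'$ makes the weight $\mathcal G_{\mathcal I'}$-measurable. These terms vanish by induction, so the term $\mathcal I'=\mathcal I$ vanishes too. Multiplying $f$ by a function of $(x_i)_{i\notin\mathcal I}$ multiplies $F_f(\Theta,\mathbf X,\mathbf X^{\mathcal I})$ by the same function. The monotone class theorem now yields (1).

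Taking $\mathcal I=\{1,\dots,M\}$ shows that $\mathbf X$ and $\mathbf Y$ have the same conditional law given $\Theta$ and all the unordered pairs. Given these data, $\phi$ is a function of $X_j$. Evaluating that function at $Y_j$ gives $\phi$ if $j\in S$ and $-\phi$ otherwise. Hence $\mathbb E\phi=\mathbb E[\phi\,(2\cdot\mathbf 1\{j\in S\}-1)]$, which is the assertion. ∎

### 4.2 The Trade-off Between Freezing and Accuracy

**Assumption 1 (High-dimensional scaling).** The target is $\rho=\mathcal N(0,I_d)$. As $d\to\infty$,
$$M/d\to\infty,\qquad h\to0,\qquad \beta_d:=\sqrt{\frac{hd^2}{2M}}\to\beta\in(0,\infty].$$
The particle kernel is either the exact Langevin step or MALA. For MALA, we also assume that $\beta<\infty$ and $h^3d\to\ell\in[0,\infty)$.

By equivariance, the choice of identity covariance loses no generality. The empirical covariance of $n$ independent samples has squared Frobenius error close to $d^2/n$. We therefore say that a sequence of rules achieves **efficiency** $\lambda>0$ if
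$$\|\Theta-I\|_{\rm op}=o_P(1),\qquad \|\Theta-I\|^2\le(1+o_P(1))\frac{d^2}{\lambda M}.\tag{2}$$
In other words, $\Theta$ is as accurate as the covariance of $\lambda M$ particles.

**Theorem 2 (Limit on efficiency).** *Let Assumption 1 hold, let $\delta\in(0,1/2]$, and put $z=G^{-1}(\delta)$. If a sequence of exact equivariant rules has $\limsup\mathrm{fr}\le\delta$ and achieves efficiency $\lambda$, then*
$$\lambda\le\lambda^*(\delta,\beta):=\max\Big\{\delta,\ \frac{z^2}{z^2+\beta^2}\Big\}.$$

The proof is in Appendix A.4. It writes the error of $\Theta$ as a weighted sum of particle contributions plus a residual. The observer can reconstruct both parts from the unordered pairs, and then orders each pair by testing against the residual. To defeat this test, a rule must either give the particle little weight or make the residual large. Both choices cost accuracy.

### 4.3 Small Ensembles and Large Steps

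The coupled experiments of Chok et al. (2025) use ensembles of size proportional to $d$ and steps of order one. For unbiased estimators, a second bound covers this scaling. Let $\Pi$ be their cap-then-ridge map, with a fixed ridge $\varepsilon>0$. We use only that $\Pi(\theta)$ commutes with $\theta$ and that $\Pi(\theta)\succeq\varepsilon I$.

**Theorem 3 (Small ensembles).** *Let $\rho=\mathcal N(0,I_d)$ and $M=o(\min\{h,1\}\,d^2)$. Let the particle kernel be the exact Langevin step preconditioned by $\Pi(\Theta)$. If an exact equivariant rule has $\mathbb E\Theta=I$ and $\mathbb E\|\Theta-I\|^2=d(d+1)/n$, then*
$$n\le(1+o(1))\,\mathbb E|S|+o(1).$$

The proof is in Appendix A.6. The divided rule has $n=|S|-1$, so it is asymptotically optimal throughout this range.

## 5 Algorithmic Realizations of the Optimal Rules

### 5.1 An Undivided Sampler

The second term of $\lambda^*$ is attained by randomizing the full covariance. For an integer $\nu\ge d$, define
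$$w_\theta(\mathbf x)=\det C(\mathbf x)^{\nu/2}\exp\Big(-\frac\nu2\operatorname{tr}\big(\theta^{-1}C(\mathbf x)\big)\Big).$$

> **Algorithm 1: Undivided ensemble update**
>
> **Require:** ensemble $\mathbf X$, $\rho$-reversible kernels $P_{j,\theta}$, integer $\nu\ge d$.
>
> 1. Draw $\zeta_1,\dots,\zeta_\nu\sim\mathcal N(0,C(\mathbf X)^{-1})$ independently, and set $\Theta=(\nu^{-1}\sum_k\zeta_k\zeta_k^\top)^{-1}$.
> 2. For all $j$ in parallel, draw $X_j'\sim P_{j,\Theta}(X_j,\cdot)$.
> 3. Set $\mathbf Z=\mathbf X$. For $j=1,\dots,M$, let $\mathbf Z'$ be $\mathbf Z$ with entry $j$ replaced by $X_j'$, and set $\mathbf Z=\mathbf Z'$ with probability $\min\{1,w_\Theta(\mathbf Z')/w_\Theta(\mathbf Z)\}$.
> 4. Return $\mathbf Z$. The set $S$ consists of the indices refused in step 3.

Only step 2 evaluates the target. With the Bartlett decomposition in step 1 and low-rank updates in step 3, the remaining work is $O(Md^2)$, the same order as forming one covariance matrix.

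**Theorem 4 (Exactness and a distribution-free bound).** *Algorithm 1 is equivariant, and it is exact for every density $\rho$ on $\mathbb R^d$. For all $\rho$-reversible particle kernels,*
$$\mathbb E|S|\le\frac{2M}{M-1}\,d\sqrt\nu .$$

**Proof.** Equivariance is clear from step 1. The inverse-Wishart density $q(\theta\mid\mathbf x)$ equals $w_\theta(\mathbf x)$ times a function of $\theta$ alone. Given $\Theta=\theta$, the ensemble thus has density proportional to $\rho^{\otimes M}w_\theta$.

When step 3 reaches $j$, the current entry is still $X_j$, and $X_j'$ has not been examined. This stage is therefore a Metropolis–Hastings update for $\rho^{\otimes M}w_\theta$ with a $\rho$-reversible proposal. It follows that $(\Theta,\mathbf Z)$ has the law of $(\Theta,\mathbf X)$ at every stage, which proves exactness.

For the bound, write $C=C(\mathbf x)$ and put
$$C_j=C-\frac{M}{(M-1)^2}(x_j-\bar x)(x_j-\bar x)^\top .$$
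This is a positive multiple of the covariance of the other particles. It does not depend on $x_j$ and is almost surely positive definite. Let $q_j(\theta)$ be the density obtained by using $C_j$ in step 1, and let $\mathbf x^j$ be $\mathbf x$ with $x_j$ replaced by $x_j'$. Then
$$\mathbb P(j\in S)=\int\big(q(\theta\mid\mathbf x)-q(\theta\mid\mathbf x^j)\big)_+\,P_{j,\theta}(x_j,dx_j')\,\rho^{\otimes M}(d\mathbf x)\,d\theta .$$
Bound the integrand by $(q(\theta\mid\mathbf x)-q_j(\theta))_++(q_j(\theta)-q(\theta\mid\mathbf x^j))_+$. Using $\rho P_{j,\theta}=\rho$ in the second term gives
$$\mathbb P(j\in S)\le2\,\mathbb E\,d_{\rm TV}\big(q(\cdot\mid\mathbf X),q_j\big).$$

Let $l_j=\operatorname{tr}(C^{-1}(C-C_j))\in[0,1)$. After a linear change of variables, the two laws of $\zeta_k$ differ in one coordinate, whose standard deviations have ratio $s=\sqrt{1-l_j}$. Their squared Hellinger affinity is $2s/(1+s^2)\ge1-l_j^2$. Hence $d_{\rm TV}^2\le1-(1-l_j^2)^\nu\le\nu l_j^2$. Finally, $\sum_jl_j=Md/(M-1)$. ∎

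For example, suppose that $M/d^2\to\infty$ and take $\nu=\lceil M^{3/2}/d\rceil$. The randomization then has far more degrees of freedom than the ensemble, yet $\mathbb E|S|/M=O((d^2/M)^{1/4})\to0$. No moment or smoothness condition on $\rho$ is needed.

### 5.2 The Transition

**Theorem 5 (Attainment).** *Let Assumption 1 hold, let $\delta\in(0,1/2]$, and put $z=G^{-1}(\delta)$.*

1. *The divided rule with $|S|=\lfloor\delta M\rfloor$ has $\mathrm{fr}\to\delta$ and achieves efficiency $\delta$.*
2. *If $\beta<\infty$, Algorithm 1 with $\nu/M\to z^2/\beta^2$ has $\mathrm{fr}\to\delta$ and achieves efficiency $z^2/(z^2+\beta^2)$.*

The proof is in Appendix A.5. Together with Theorem 2, this shows that $\lambda^*$ is the optimal efficiency. Setting $M=2N$ and $\delta=1/2$ answers our question.

**Corollary 6.** *Under Assumption 1, the two-system update has the greatest efficiency among exact equivariant rules with $\limsup\mathrm{fr}\le1/2$ if and only if*
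$$\lim\frac{hd^2}{N}\ \ge\ 4\,\Phi^{-1}(3/4)^2=1.8197\ldots$$

For optimally scaled MALA, the transition occurs at $N\approx0.75\,d^{5/3}$. Table 1 evaluates the limiting formula.

| $hd^2/N$ | 0.04 | 0.25 | 1 | 1.82 | 4 |
|---|---|---|---|---|---|
| Two-system update | 0.50 | 0.50 | 0.50 | **0.50** | **0.50** |
| Algorithm 1 | **0.98** | **0.88** | **0.65** | **0.50** | 0.31 |

*Table 1: Limiting efficiency at frozen fraction $1/2$. Bold entries are optimal.*

**Remark 7 (Scope).** The frozen fraction measures movement per parallel round. It does not count gradient evaluations, which a divided rule can skip on its frozen particles, and we make no claim about mixing times. The optimality results concern Gaussian targets and one shared matrix per round. They do not cover corrections tailored to one particular proposal density.

## 6 Conclusion

Exactness limits how much a shared preconditioner may reveal about the particles that move. On high-dimensional Gaussian targets, the best way to meet this limit is one of two simple rules. When the ensemble is small relative to $hd^2$, one should divide it, and the two-system construction is asymptotically optimal. When it is large, one should randomize the covariance of all the particles. The boundary between these regimes is explicit.

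## Appendix A. Detailed Proofs

We use the notation
$$\sigma=\frac d{\sqrt M},\qquad T_j=X_jX_j^\top-I,\qquad\widehat\Sigma=\frac1M\sum_jX_jX_j^\top .$$
The average over $j$ is written $\operatorname{av}$, and $J$ is a uniform index independent of everything else. For matrices $(T_j)$, the calligraphic letter denotes the map $\mathcal Tw=\sum_jw_jT_j$, so that $(\mathcal T^*R)_j=\langle R,T_j\rangle$. An expression $I+o_P(1)$ refers to the operator norm. Other matrix errors are in the Frobenius norm.

Under Assumption 1,
$$\sigma\to\infty,\qquad\sigma=o(\sqrt d),\qquad h\sigma^2=2\beta_d^2,\qquad\sqrt h\,\sigma=O(h\sigma^2).$$

### A.1 Random Matrix Estimates

We use the following case of Theorem 3.3 of Adamczak et al. (2011). Let $Z_1,\dots,Z_M$ be independent centered vectors in $\mathbb R^p$, with $M\le p$, whose marginals in unit directions have sub-exponential norm at most $b$. For $t\in(0,1)$, their Gram matrix $\Gamma$ satisfies
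$$\|\Gamma/p-I\|_{\rm op}\le c_1(b+2)^2\sqrt{M/p}\,\log\big(e\sqrt{p/M}\big)+t$$
outside an event of probability at most $c_1e^{-c_2\sqrt M}+2\,\mathbb P(\max_j\big||Z_j|^2/p-1\big|\ge t)$. The constants $c_1,c_2>0$ are universal.

Let $\xi_j$ be independent standard Gaussian vectors, independent of $(\mathbf X,\Theta)$, and set
$$V_j=\xi_j\xi_j^\top-I,\qquad K_j=X_j\xi_j^\top,\qquad H_j=(K_j+K_j^\top)/\sqrt2 .$$
Unit marginals of $T_j,V_j,K_j,H_j$ are centered Gaussian quadratic forms of bounded variance, so their sub-exponential norms are bounded. Apply the theorem with $p=d^2$ and $t=d^{-1/4}$, using the concentration of $|X_j|^2$, $|\xi_j|^2$, and $X_j^\top\xi_j$. Whenever $d<M=o(d^2)$, we obtain
$$\mathcal T^*\mathcal T,\ \mathcal V^*\mathcal V,\ \mathcal K^*\mathcal K,\ \mathcal H^*\mathcal H=d^2(I+o(1))\tag{3}$$
outside an event whose probability is smaller than every power of $d$.

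A standard Gaussian $k\times d$ matrix has all singular values within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. Together with (3), this shows that an average $\Xi$ of $k$ standard Gaussian outer products, with $d\ll k\ll d^2$, satisfies
$$\Xi=I+o_P(1),\qquad\|\Xi-I\|^2=(1+o_P(1))\,d^2/k.\tag{4}$$
For fixed symmetric $R$, the variable $\langle R,\Xi-I\rangle$ has mean zero and variance $2\|R\|^2/k$.

Under Assumption 1, (3), (4), and Markov's inequality give
$$\langle R,T_J\rangle=O_P(\sigma\|R\|),\qquad|RX_J|=O_P(\|R\|)\tag{5}$$
for every random matrix $R$ chosen without reference to $J$. The next lemma also allows $R$ to depend arbitrarily on the ensemble.

**Lemma 8.** *If such an $R$ is symmetric, with $\|R\|=O_P(\sigma)$ and $\|R\|_{\rm op}=o_P(\sigma)$, then $|RX_J|=\|R\|+o_P(\sigma)$.*

**Proof.** For a fixed index set $\mathcal I$, the matrix with rows $(X_j)_{j\in\mathcal I}$ has operator norm at most $\sqrt{|\mathcal I|}+2\sqrt d$ with probability at least $1/2$. By Gaussian isoperimetry, it lies within Frobenius distance $2\sqrt M$ of a matrix with this property, except with probability $e^{-2M}$. A union bound shows that, with probability tending to one, for all $\mathcal I$ and all $R$,
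$$\Big(\sum_{j\in\mathcal I}|RX_j|^2\Big)^{1/2}\le\big(\sqrt{|\mathcal I|}+2\sqrt d\big)\|R\|+2\sqrt M\,\|R\|_{\rm op}.$$
For our $R$, the right side is $\sqrt{|\mathcal I|}\,\|R\|+o_P(\sigma\sqrt M)$. Choosing $\mathcal I=\{j:|RX_j|>\|R\|\}$ gives
$$\operatorname{av}\big(|RX_j|^2-\|R\|^2\big)_+=o_P(\sigma^2).$$
The signed average equals $\langle R^2,\widehat\Sigma-I\rangle=o_P(\sigma^2)$. Hence the average absolute deviation is $o_P(\sigma^2)$, and the claim follows. ∎

### A.2 The Effect of One Langevin Step

Write the proposal as $\widetilde X_j=AX_j+B\xi_j$, and let $\alpha_j$ be its acceptance indicator.

- For the exact step, $A=e^{-h\Theta}$, $B=(I-A^2)^{1/2}$, and $\alpha_j=1$. Put $a=1$.
- For MALA, $A=I-h\Theta$ and $B=(2h\Theta)^{1/2}$. Put $a=2\Phi(-\sqrt{\ell/8})$.

Define $D_j=\frac12(X_jX_j^\top-\widetilde X_j\widetilde X_j^\top)$.

**Lemma 9.** *Let Assumption 1 and (2) hold, and let the symmetric matrix $\eta$ be a function of $(\mathbf X,\Theta)$.*

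*(a) We have $\mathcal D^*\mathcal D=hd^2(I+o_P(1))$ and $|\mathcal D^*\eta|=o_P(\sqrt h\,d\,\|\eta\|)$.*

*(b) Suppose that*
$$\|\eta\|=O_P(\sigma),\qquad\|\eta\|_{\rm op}=o_P(\sigma),\qquad\operatorname{tr}\eta=o_P(\sigma\sqrt d).\tag{6}$$
*Then there are $g\sim\mathcal N(0,1)$ and $\alpha\sim\mathrm{Bernoulli}(a)$ such that $g$, $\alpha$, and $(\mathbf X,\Theta,J)$ are independent, $\mathbb P(\alpha_J\ne\alpha)\to0$, and*
$$\langle\eta,D_J\rangle=h\langle\eta,T_J\rangle+\sqrt{2h}\,\|\eta\|\,g+o_P(h\sigma^2).$$

**Proof.** In both cases, $A=I-h(I+o_P(1))$ and $B=\sqrt{2h}\,(I+o_P(1))$. Expanding the proposal gives
$$-2D_j=(AT_jA-T_j)+(AK_jB+BK_j^\top A)+BV_jB+Q.\tag{7}$$
Here $Q=A^2+B^2-I$ is zero for the exact step and equals $h^2\Theta^2$ for MALA.

(a) Regard each term of (7) as a map on $\mathbb R^M$. By (3), the first and third have operator norm $O_P(hd)$. The second differs from $2\sqrt h\,\mathcal H$ by $o_P(\sqrt h\,d)$. For MALA, the last has norm $O_P(h^2\sqrt{Md})=o_P(\sqrt h\,d)$, since $h^3d$ is bounded and $M=o(d^2)$. Thus
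$$\|\mathcal D+\sqrt h\,\mathcal H\|_{\rm op}=o_P(\sqrt h\,d).$$
The first claim follows from (3). The second follows because
$$\mathbb E\big[|\mathcal H^*\eta|^2\mid\mathbf X,\Theta\big]=2\sum_j|\eta X_j|^2=O_P(M\|\eta\|^2).$$

(b) Pair (7) with $\eta$. Since $A\eta A-\eta=-2h\eta+o_P(h\sigma)$, the first term is $-2h\langle\eta,T_J\rangle+o_P(h\sigma^2)$ by (5). The third is conditionally centered with variance $2\|B\eta B\|^2$, so it is $O_P(h\sigma)$. For MALA, the last is
$$h^2\big(\operatorname{tr}\eta+\langle\eta,\Theta^2-I\rangle\big)=o_P(h^2\sigma\sqrt d)=o_P(\sqrt h\,\sigma).$$
By (5), the second term is $2\sqrt{2h}\,\xi_J^\top\eta X_J+o_P(\sqrt h\,\sigma)$.

The component of $\eta X_J$ along $X_J$ has length
$$\frac{|\operatorname{tr}\eta+\langle\eta,T_J\rangle|}{|X_J|}=o_P(\sigma)+O_P(\sigma^2/\sqrt d)=o_P(\sigma).$$
By Lemma 8, we can therefore write $\eta X_J=\|\eta\|u+o_P(\sigma)$, where $u\perp X_J$ is a unit vector determined by $(\mathbf X,\Theta,J)$. Set
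$$g=-u^\top\xi_J,\qquad g'=X_J^\top\xi_J/|X_J|.$$
These are independent standard normal variables, independent of $(\mathbf X,\Theta,J)$. This proves the expansion.

It remains to treat acceptance for MALA. A direct calculation gives the logarithm of the Metropolis ratio as $\frac h2\langle\Theta,D_J\rangle$. Pair (7) with $\Theta$. The matrix $(A^2-I)\Theta$ equals $(h^2-2h)I+O_P(h\sigma)$, so the first term is $O_P(h\sqrt d+h\sigma^2)$. The third is $O_P(h\sqrt d)$. Both vanish after multiplication by $h$. The second and fourth terms give
$$\tfrac h2\langle\Theta,D_J\rangle=-\sqrt{\ell/2}\,g'-\ell/4+o_P(1).$$
Define $\alpha$ by applying the same acceptance uniform to this limiting ratio. It has the required independence, and $\mathbb E\alpha=2\Phi(-\sqrt{\ell/8})$. ∎

### A.3 A Scalar Inequality

The following inequality explains why intermediate rules do not improve on the two extremes.

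**Lemma 10.** *There is $\delta_0>1/2$ with the following property. If $0<\delta\le\delta_0$, $0<\beta<\infty$, and $U\ge0$ is square integrable with $\mathbb EG(U)\le\delta$, then*
$$\frac{(\mathbb EU)^2}{\mathbb EU^2+\beta^2}\le\lambda^*(\delta,\beta).$$

**Proof.** Let $\psi(t)=G^{-1}(t)^2(1-t)/t$ on $(0,1)$, with $\psi(0)=0$. We first show that $\psi$ is concave. Put
$$u=G^{-1}(t),\qquad c=\sqrt{2/\pi},\qquad s=\frac{uG'(u)}{G(u)}\in(0,1).$$
Since $G'(u)=ce^{-u^2/2}$, differentiation gives
$$\psi'(t)=\frac{u\,[2(1-t)-s]}{tG'(u)},\qquad\psi''(t)=\frac{2\,[(1+u^2)(1-t)-s(2-s)]}{tG'(u)^2}.$$
We will use that $s(2-s)$ is increasing on $[0,1]$.

Suppose that $u\le2c$. The function $e^{-u^2/2}/(1+cu)-(1-G(u))$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $2c^2-1-c(1-c^2)u$, which is first positive and then negative. The function is therefore nonnegative. Since $cu\ge u^2/2$,
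$$(1+u^2)(1-t)\le e^{-u^2/2}\,\frac{1+u^2}{1+u^2/2}\le e^{-u^2/2}\big(2-e^{-u^2/2}\big)\le s(2-s).$$
The last step uses $s\ge e^{-u^2/2}$, which follows from $G(u)\le cu$.

Suppose instead that $u>2c$, and put $s_0=uG'(u)\le\min\{s,1/2\}$. The Gaussian tail bound gives $1-t\le s_0/u^2$. Hence
$$(1+u^2)(1-t)\le(1+\pi/8)s_0\le s_0(2-s_0)\le s(2-s).$$
Thus $\psi$ is concave. Also $\psi'(1/2)>0$, so $\psi$ is increasing on $[0,\delta_0]$ for some $\delta_0>1/2$.

Now let $m=\mathbb EU$ and $z=G^{-1}(\delta)$. If $m\le z$, the ratio in the lemma is at most $m^2/(m^2+\beta^2)\le z^2/(z^2+\beta^2)$. If $m>z$, the Cauchy–Schwarz and Jensen inequalities give
$$m^2\le\delta\,\mathbb E\frac{U^2}{G(U)}=\delta\big(\mathbb EU^2+\mathbb E\psi(G(U))\big)\le\delta\big(\mathbb EU^2+\psi(\delta)\big).$$
Equivalently, $\mathbb EU^2\ge z^2+(m^2-z^2)/\delta$. Therefore
$$\frac{m^2}{\mathbb EU^2+\beta^2}\le\frac{z^2+(m^2-z^2)}{(z^2+\beta^2)+(m^2-z^2)/\delta}\le\max\Big\{\frac{z^2}{z^2+\beta^2},\ \delta\Big\}.\qquad∎$$

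### A.4 Proof of Theorem 2

*Step 1: particle weights.* Define
$$\Delta=\Theta-\frac{\operatorname{tr}\Theta}{d}I,\qquad W_j=\frac{\langle\Delta,T_j\rangle}{\sigma^2}.$$
By (2) and (3), we have $\|\Delta\|_{\rm op}=o_P(1)$, $\|\Delta\|^2\le\sigma^2(1/\lambda+o_P(1))$, and $\operatorname{av}W^2=O_P(1)$.

The whitened Gaussian sample $(\widehat\Sigma^{-1/2}X_j)_j$ is independent of $\widehat\Sigma$. By equivariance,
$$\Theta_0:=\widehat\Sigma^{-1/2}\Theta\widehat\Sigma^{-1/2}\quad\text{is independent of }\widehat\Sigma.\tag{8}$$
By (2) and (4), $\Theta_0-I=\Theta-\widehat\Sigma+o_P(\sigma)$. Hence
$$\langle\Theta-I,\widehat\Sigma-I\rangle=\|\widehat\Sigma-I\|^2+\langle\Theta_0-I,\widehat\Sigma-I\rangle+o_P(\sigma^2).$$
The middle term is $O_P(\sigma/\sqrt M)$ by (8). Replacing $\Theta-I$ by $\Delta$ changes the left side by $o_P(1)$. Thus
$$\operatorname{av}W=1+o_P(1).$$

*Step 2: the residual.* Let $[\,\cdot\,]$ denote clipping to $[-\sqrt\sigma,\sqrt\sigma]$, and put
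$$\overline W_j=[W_j],\qquad\eta=\Delta-\frac1M\sum_j\overline W_jT_j,\qquad v=\frac{\|\eta\|^2}{\sigma^2}.$$
By (3),
$$v=\|\Delta\|^2/\sigma^2-2\operatorname{av}(W\overline W)+\operatorname{av}\overline W^2+o_P(1).$$
Since $W_j\overline W_j\ge\overline W_j^2$ and $|W_j-\overline W_j|\le W_j^2/\sqrt\sigma$, we obtain
$$\operatorname{av}|\overline W|\ge1-o_P(1),\qquad\operatorname{av}\overline W^2+v\le1/\lambda+o_P(1).\tag{9}$$

Furthermore,
$$\|\eta\|_{\rm op}\le\|\Delta\|_{\rm op}+\sqrt\sigma\,\big(\|\widehat\Sigma\|_{\rm op}+1\big),\qquad\operatorname{tr}\eta=-\operatorname{av}\big(\overline W_j(|X_j|^2-d)\big)=O_P(\sqrt d).$$
So $\eta$ satisfies (6). Another use of (3) gives
$$\langle\eta,T_J\rangle=\sigma^2\big(W_J-\overline W_J+o_P(1)\big).\tag{10}$$

*Step 3: the test.* The following quantities depend only on $\Theta$ and the unordered pairs:
$$\widehat T_j=\tfrac12\big(X_jX_j^\top+X_j'X_j'^\top\big)-I=T_j-\alpha_jD_j,$$
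$$\widehat W_j=\big[\langle\Delta,\widehat T_j\rangle/\sigma^2\big],\qquad\widehat\eta=\Delta-\frac1M\sum_j\widehat W_j\widehat T_j .$$
Fix $\tau\in(0,1)$, let $\chi(w)=\max\{-1,\min\{1,w/\tau\}\}$, and define
$$\phi_j=\chi(\widehat W_j)\operatorname{sign}\big\langle\widehat\eta,\ X_jX_j^\top-X_j'X_j'^\top\big\rangle,$$
with $\operatorname{sign}0=0$. Lemma 1 applies to $\phi_j$, and $|\phi_j|\le\mathbf 1\{X_j'\ne X_j\}$. Since $\mathbb P(X_J'\ne X_J)\to a$ by Lemma 9,
$$\mathbb E\phi_J\le\mathbb P(J\in S,\ X_J'\ne X_J)\le a\delta+o(1).\tag{11}$$

We now evaluate the left side. Lemma 9(a) gives
$$|\widehat W-\overline W|\le|\mathcal D^*\Delta|/\sigma^2=o_P(\sqrt{hM}).$$
In particular, $\widehat W_J=W_J+o_P(1)$. The map associated with $(\widehat T_j)$ has norm $O_P(d)$, so
$$\widehat\eta=\eta+\frac1M\sum_j\alpha_j\overline W_jD_j+R,\qquad\|R\|=o_P(\sqrt h\,\sigma).$$
Pair this identity with $D_J$. Since $\mathcal D^*\mathcal D=hd^2(I+o_P(1))$, the second term contributes $h\sigma^2(\alpha_J\overline W_J+o_P(1))$, and the third contributes $O_P(\sqrt h\,\sigma\|R\|)=o_P(h\sigma^2)$. Lemma 9(b) and (10) handle the first term. On $\{\alpha_J=1\}$, the result is
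$$\frac{\langle\widehat\eta,D_J\rangle}{h\sigma^2}=W_J+\frac{\sqrt v}{\beta_d}\,g+o_P(1).$$

The error can be discarded inside the sign. Indeed, for $|w|\ge t$ and $r\le t/2$, we have $\mathbb P(|w+sg|\le r)=O(r/t)$ uniformly in $s\ge0$. The event $|W_J|<t$ contributes $O(t/\tau)+o(1)$, and $t>0$ is arbitrary. By the independence in Lemma 9(b),
$$\mathbb E\phi_J=a\,\mathbb E\Big[|\chi(W_J)|\,G\big(\beta_d|W_J|/\sqrt v\big)\Big]+o(1),\tag{12}$$
where the factor $G$ is read as $1$ if $v=0$.

*Step 4: conclusion.* Set
$$U_j=\frac{\beta_d\,|\overline W_j|\,\mathbf 1\{|W_j|\ge\tau\}}{\sqrt{v+\tau}} .$$
Equations (11) and (12) imply $\mathbb E\operatorname{av}G(U)\le\delta+o(1)$. On the other hand, (9) gives
$$\frac{(\operatorname{av}U)^2}{\operatorname{av}U^2+\beta_d^2}\ge\frac{(1-\tau)^2}{1/\lambda+\tau}-o_P(1).$$
Suppose that $\lambda>\lambda^*(\delta,\beta)$. Choose $\tau$ and $\delta'\in(\delta,\delta_0]$ so that the constant on the right exceeds $\lambda^*(\delta',\beta)=\lim\lambda^*(\delta',\beta_d)$. Lemma 10, applied to the empirical law of $(U_j)$, then forces $\operatorname{av}G(U)>\delta'$ with probability tending to one. This is a contradiction. ∎

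### A.5 Proof of Theorem 5

For the divided rule, (4) gives efficiency $\delta$. Lemma 9(b), applied with $\eta=0$, gives $\mathbb P(J\in S,\alpha_J=1)\to a\delta$ and $\mathbb P(\alpha_J=1)\to a$. Hence $\mathrm{fr}\to\delta$.

For Algorithm 1, write $C=C(\mathbf X)$ and $\Theta^{-1}=C^{-1/2}\Xi C^{-1/2}$. Here $\Xi$ is an average of $\nu$ standard Gaussian outer products, independent of $\mathbf X$. By (4), $\Theta=I+o_P(1)$ and
$$\Theta-I=(C-I)-(\Xi-I)+o_P(\sigma).$$
The inner product of the two terms is negligible by independence. Therefore
$$\|\Theta-I\|^2=\sigma^2\big(1+\beta^2/z^2+o_P(1)\big),$$
which gives the stated efficiency.

Next put $\eta=\Theta^{-1}-C^{-1}=\Xi-I+o_P(\sigma)$. This matrix satisfies (6), and
$$\|\eta\|=\sigma\big(\beta/z+o_P(1)\big),\qquad\|\eta\|_{\rm op}=o_P(1),\qquad\langle\eta,T_J\rangle=o_P(\sigma^2).$$
The last relation uses (5) and the independence of $\Xi$ and $\mathbf X$.

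By the proof of Theorem 4, the decision for particle $J$ has the same law as if that particle were examined first. Let $C'$ be the covariance after replacing $X_J$ by $\widetilde X_J$, and let $y=\widetilde X_J-X_J$. Then
$$(M-1)(C'-C)=-2D_J-\big(\bar Xy^\top+y\bar X^\top+yy^\top/M\big).$$
Since $|\bar X|=O_P(\sqrt{d/M})$ and $|y|=O_P(\sqrt{hd})$, the bracket has nuclear norm $O_P(\sqrt h\,\sigma)=O_P(1)$. Its inner product with $\eta$ is thus $o_P(1)$.

With $E=C^{-1/2}(C'-C)C^{-1/2}$, Lemma 9(a) gives $\|E\|^2=(8\beta^2+o_P(1))/M$. By Lemma 9(b), the logarithm of the ratio in step 3 of the algorithm is
$$\frac\nu2\big(\log\det(I+E)-\operatorname{tr}E\big)-\frac\nu2\langle\eta,C'-C\rangle=-2z^2+2zg+o_P(1).$$
Since $g$ and $\alpha$ are independent,
$$\mathrm{fr}\to\mathbb E\big(1-e^{2zg-2z^2}\big)_+=\Phi(z)-\Phi(-z)=\delta.\qquad∎$$

### A.6 Proof of Theorem 3

In this proof, let $\Delta=\Theta-I$. By orthogonal invariance, $\mathbb E\Theta_0$ is a multiple of $I$. Unbiasedness and (8) then give $\mathbb E[\Theta\mid\widehat\Sigma]=\widehat\Sigma$. Consequently,
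$$\sum_j\mathbb E\langle\Delta,T_j\rangle=M\,\mathbb E\|\widehat\Sigma-I\|^2=d(d+1).$$

Let $A=e^{-h\Pi(\Theta)}$ and $B=(I-A^2)^{1/2}$, so that $X_j'=AX_j+B\xi_j$. These matrices commute with $\Delta$. Define
$$\phi_j=X_j^\top\Delta B^{-2}X_j-X_j'^\top\Delta B^{-2}X_j'=\langle\Delta,T_j\rangle+m_j,$$
where
$$m_j=-\langle\Delta,V_j\rangle-2\xi_j^\top B^{-1}A\Delta X_j .$$
Given $(\mathbf X,\Theta)$, each $m_j$ is centered. Since $\|B^{-1}A\|_{\rm op}^2\le1/(2h\varepsilon)$,
$$\mathbb E\Big[\sum_jm_j^2\ \Big|\ \mathbf X,\Theta\Big]\le\omega\|\Delta\|^2,\qquad\omega:=2M\Big(1+\frac{\|\widehat\Sigma\|_{\rm op}}{h\varepsilon}\Big).$$
Lemma 1 and the Cauchy–Schwarz inequality now give
$$d(d+1)=\mathbb E\sum_{j\in S}\phi_j\le\sqrt{\mathbb E\|\Delta\|^2}\,\Big(\sqrt{\mathbb E\big[|S|\,\|\mathcal T\|_{\rm op}^2\big]}+\sqrt{\mathbb E\big[|S|\,\omega\big]}\Big).$$

Outside an event of probability smaller than every power of $d$, we have $\|\mathcal T\|_{\rm op}\le(1+o(1))d$ and $\omega=o(d^2)$. That event contributes $o(1)$ to the last two expectations, because their integrands have polynomially bounded second moments. Substituting $\mathbb E\|\Delta\|^2=d(d+1)/n$ yields
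$$\sqrt n\le(1+o(1))\sqrt{\mathbb E|S|}+o(1),$$
which proves the theorem. ∎
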